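# Extremal Types for Unitary Ensembles: the Airy, Bessel and Macdonald Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the $n\times n$ unitary ensembles whose weight is an arbitrary fixed measure with finite moments and infinite support. Suppose the largest eigenvalue has a nondegenerate limit law under an affine scaling that varies slowly with $n$ and does not itself converge. We show that this law is the Fredholm determinant of the *Airy kernel*, a *Bessel kernel*, or one of Olshanski's *Macdonald kernels*, and that all the eigenvalues at the edge then converge. Every Macdonald kernel occurs, but only for weights with an indeterminate moment problem. Slow variation can be dropped if the three largest eigenvalues converge jointly and the limit laws of the first two overlap. The only further possibilities are then three families of difference analogues, one of which we determine only up to a periodic weight.

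## I. INTRODUCTION

Let $\mu$ be a measure on the real line with finite moments and infinite support. Let $\lambda_1>\cdots>\lambda_n$ have joint law proportional to
$$\prod_{i<j}(\lambda_i-\lambda_j)^2\prod_i d\mu(\lambda_i).$$
For the Gaussian weight, scaling at the edge of the spectrum gives the Airy kernel. Tracy and Widom [1] found that it shares three properties with the sine kernel: an integrable system of P.D.E.'s, a Painlevé representation, and a commuting differential operator. They remarked that both kernels are scaling limits of a single family.

In this paper we ask which kernels can be edge scaling limits at all. For independent variables the analogous question was answered by Fisher, Tippett and Gnedenko [2], who found three types. Here too there are three. Each is a kernel on an interval $J$.

**Type I** (Airy), $J=\mathbb R$:
$$K(x,y)=\int_0^\infty A(x+t)A(y+t)\,dt,\qquad A={\rm Ai}.$$

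**Type II** (Bessel), $J=(-\infty,0)$, $\alpha>-1$:
$$K(x,y)=\int_0^1A(tx)A(ty)\,dt,\qquad A(x)=\tfrac12J_\alpha(\sqrt{-x}).$$

**Type III** (Macdonald), $J=(0,\infty)$:
$$K(x,y)=\int_1^\infty A(tx)A(ty)\,dt,\qquad A(x)=\frac{\sqrt{2(c+\cos\pi\nu)}}{\pi}\,\mathsf K_\nu(2\sqrt x).$$
Here $\mathsf K_\nu$ is the Macdonald function, $\nu$ is real or imaginary, $\nu^2<1$, $-1\le c\le1$, and $c+\cos\pi\nu>0$.

We write $g_n(x)=a_nx+b_n$, with $a_n>0$, for the scaling. We call it *proper* if $(a_n,b_n)$ has no limit in $(0,\infty)\times\mathbb R$, and *slow* if
$$a_{n+1}/a_n\to1,\qquad (b_{n+1}-b_n)/a_n\to0. \tag{1}$$

**Theorem 1.** *Suppose the scaling is proper and slow, and $g_n^{-1}(\lambda_1)$ has a nondegenerate limit law $F$. Then, after an affine change of variable, $F$ is concentrated on $J$ and*
$$F(s)=\det(1-K)_{J\cap(s,\infty)}\qquad(s\in J)$$
*for a kernel of type I, II or III. For every $k$, the $k$ largest scaled eigenvalues converge jointly to the $k$ largest points of the determinantal process with kernel $K$.*

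Thus the convergence of one eigenvalue implies that of all the level-spacing distributions at the edge. Types I and II occur for the Gaussian and Laguerre weights [1,3].

**Theorem 2.** *Every kernel of type III occurs in Theorem 1. Type III can occur only if the moment problem for $\mu$ is indeterminate, and type II only if the support of $\mu$ is bounded above. If $\mu$ is determinate with support unbounded above, every nondegenerate limit of $\lambda_1$ under a slow scaling is, up to an affine change, the Tracy–Widom law.*

Olshanski [4] obtained the kernels of type III from the representation theory of the infinite symmetric group, and asked whether they are related to random matrices. His parameters $z,z'$ correspond to $\nu=z-z'$ and $c=-\cos\pi(z+z')$. The range we find is exactly his.

Some hypothesis is needed in place of (1). Let $X_k$ be bounded random variables converging to any given law, and let $\mu$ be the sum over $k\ge1$ of $L_k^{3-2k}$ times the law of $L_k+X_k$. If $L_k$ increases fast enough, counting powers of $L_k$ shows that a single eigenvalue lies near $L_n$ and that $\lambda_1-L_n$ has the given limit. The next theorem excludes such isolated eigenvalues and does not assume (1).

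**Theorem 3.** *Suppose the scaling is proper, the three largest scaled eigenvalues converge jointly to $(\xi_1,\xi_2,\xi_3)$, and $P(\xi_2>\operatorname{ess\,inf}\xi_1)>0$. Then either the scaling is slow and Theorem 1 applies, or, after an affine change of variable, the largest eigenvalues converge to those of the determinantal process with kernel*
$$K(x,y)=\sum_{k\ge0}\psi(h^kx)\psi(h^ky), \tag{2}$$
*where one of the following holds, with $\theta>0$, $\alpha>-1$, $\delta\in\mathbb R$ and $0<q<1$.*

- **IV.** *$h(x)=x+1$, the reference measure is counting measure on $\mathbb Z$, and $\psi(x)=J_x(2\theta)$.*
- **V.** *$h(x)=qx$, the measure is counting measure on $-q^{\mathbb Z}$, and $\psi(x)=\sqrt{-x}\,J_\alpha(\sqrt{-x};q)$.*
- **VI.** *$h(x)=x/q$, the measure is an $h$-invariant measure on $(0,\infty)$, and $\psi(x)=\sqrt x f(x)$. On each orbit, $f$ is a solution of $f(qx)+f(x/q)=(x+\delta)f(x)$ that decays at infinity.*

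Type IV is the discrete Bessel kernel of the Poissonized Plancherel measure [5]. The function in type V is the Hahn–Exton $q$-Bessel function [6]. Theorem 3 is a necessary condition only, and we do not determine which measures occur in type VI.

Universality theorems such as [7] prove convergence to the Airy kernel under regularity hypotheses on the weight. The closest earlier classification is that of Eichinger, Lukić and Woracek [8]. For a determinate measure they classify the limits of the Christoffel–Darboux kernel at a fixed point under regularly varying scalings. The limits correspond to de Branges' homogeneous spaces [9]. The idea that a scaling limit belongs to a self-similar chain of kernels comes from these works. Here the center may move, the measure may be indeterminate, and convergence of the kernel is a conclusion. (The higher-order laws of [10] arise from weights depending on $n$, which we do not consider.)

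The main step is to read the equations of [1] backwards. Increasing $n$ moves $F$ by an affine flow. This expresses the quantities $q$ and $p$ of [1] in terms of $F$, and these determine the kernel.

## II. LIMITS OF THE KERNELS

Assume that $g_n^{-1}(\lambda_1)$ has a nondegenerate limit law $F$. Let $l<r$ be the endpoints of its support, possibly infinite. For a given $n$ we express everything in the variable $x=g_n^{-1}(\lambda)$.

Let $\varphi_k$ be the orthonormal polynomials, and put
$$K_n=\sum_{k<n}\varphi_k\otimes\varphi_k,\qquad F_n(s)=\det(1-K_n)_{(s,\infty)}.$$
Then $F_n$ is the distribution function of the largest eigenvalue, and $F_{n+1}\le F_n$. If $F_n(s)>0$, let $K_n^s$ be the corresponding kernel for the restriction of $\mu$ to $(-\infty,s]$, so that $K_n^\infty=K_n$. Comparing Gram matrices gives, for $s<u\le\infty$,
$$K_n^u=(1+K_n^s\chi_{(s,u]})^{-1}K_n^s,\qquad \frac{F_n(u)}{F_n(s)}=\det(1+K_n^s)_{(s,u]}. \tag{3}$$
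The eigenvalues of $K_n$ on $(s,\infty)$ lie in $[0,1-F_n(s)]$. Hence
$$F_n(s)K_n^s\le K_n\le K_n^s,\qquad \operatorname{tr}(K_n)_{(s,\infty)}\le-\log F_n(s), \tag{4}$$
where the first inequalities are between positive definite kernels on $\mathbb C$.

Gauss quadrature gives nodes $y_j\le s$ and constants $\sigma_j>0$ such that
$$K_n^s(z,w)=P(z)P(w)\sum_j\frac{\sigma_j}{(z-y_j)(w-y_j)},\qquad P(z)=\prod_j(z-y_j). \tag{5}$$
On compact subsets of $D_s=\mathbb C\setminus(-\infty,s]$ we have $|z-y|^2\asymp1+y^2$, uniformly for $y\le s$. So, as long as $F_n(s)$ is bounded below,
$$K_n(z,\bar z)\asymp c_n|P(z)|^2,\qquad c_n=\sum_j\frac{\sigma_j}{1+y_j^2}, \tag{6}$$
locally uniformly in $D_s$.

Write $[\cdot\,,\cdot]$ for the determinant of two vectors. A *frame* for a kernel $K$ is a real pair $\Phi=(A,B)$ with
$$K(x,y)=\frac{[\Phi(x),\Phi(y)]}{x-y}.$$
It is unique up to $SL_2(\mathbb R)$ unless $K$ vanishes off the diagonal. By the Christoffel–Darboux formula, $K_k$ has a polynomial frame $\Phi_k$, and $\varphi_k=[\Phi_k,e_k]$ for some $e_k\in\mathbb R^2$. Direct substitution shows that
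$$\Phi_{k+1}(x)=\Phi_k(x)-(x-x_0)\varphi_k(x)e_k \tag{7}$$
is a frame for $K_{k+1}$. The same applies to the kernels $K_k^s$. We fix $x_0>l$, with $x_0>s$ when $s$ is finite.

Put $\omega(x)=K_n(x,x)^{1/2}$ and $\rho_n=\omega^2\mu$. We *normalize* by dividing functions by $\omega$, dividing kernels by $\omega\otimes\omega$, and using $\rho_n$ as reference measure. This changes no determinants. We start (7) at $k=n$ with the frame whose normalized components satisfy $A(x_0)=1$ and $A'(x_0)=B(x_0)=0$.

**Lemma 1.** *Let $n\le n'$ tend to infinity with $g_n^{-1}g_{n'}\to h$, where $h(l)<r$. For each $s\in(h(l),\infty]$, the sum $\sum_{n\le k<n'}|e_k|^2$ for the kernels $K^s_k$ is bounded.*

*Along a subsequence, $\rho_n$ converges to a measure $\rho$ on $(l,\infty)$. The normalized $K_n$ and $K_{n'}$ converge there locally uniformly, with their derivatives and frames, to real-analytic kernels $K$ and $\tilde K$. These satisfy $0\le K\le\tilde K\le1$ on $L^2(\rho)$ and*
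$$F(u)=\det(1-K)_{(u,\infty)},\qquad F(h^{-1}u)=\det(1-\tilde K)_{(u,\infty)}\qquad(u>l).$$
*Relations (3) and (4) pass to the limit, and $K^s(x,y)>0$ for $x,y>s$.*

*Proof.* For each $s>l$, (6) shows that the functions $K_n(z,w)/(c_nP(z)P(w))$ form a normal family on $D_s^2$, with diagonal locally bounded below on $(s,\infty)$. With (4), this gives compactness of the normalized $K_n$ and $K_n^s$. It also gives compactness of their frames, whose components are multiples of $(x-y)K(x,y)$ and its $y$-derivative at $y=x_0$. Positivity of $K^s$ follows from (5). By (4), the $\rho_n$ are bounded and tight on each $(s,\infty)$.

Choose $s_1\in(h(l),r)$ and a compact interval $I\subset(s_1,\infty)$ whose interior has positive $dF$-measure. Then $\rho_n(I)$ is bounded below, while the trace of $K_{n'}$ on $I$ is bounded by (4). So the ratio
$$K_{n'}(z,\bar z)/K_n(z,\bar z)$$
is bounded at some point of $I$. Its logarithm is nonnegative, and by (6) differs from a harmonic function on $D_{s_1}$ by a locally bounded amount. Harnack's inequality therefore bounds the ratio at a fixed nonreal $z$. By (4), the same is true for the kernels $K^s$.

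Divide the polynomials by $K_n^s(z,\bar z)^{1/2}$ and put $E_k=\sum_{n\le j<k}|e_j|^2$. We then have $|\Phi_n(z)|\le C$ and $\sum_{n\le k<n'}|\varphi_k(z)|^2\le C$. By (7), $|\Phi_k(z)|^2\le C(1+E_k)$. On the other hand,
$$|\varphi_k(z)|\,|\Phi_k(z)|\ge\tfrac12|e_k|\,\bigl|[\Phi_k(z),\Phi_k(\bar z)]\bigr|\ge|e_k|\,|\operatorname{Im}z|.$$
Hence $\log(1+E_{n'})\le\sum|e_k|^2/(1+E_k)\le C$.

By (7), $\Phi_k=T_k\Phi_n$ for a polynomial matrix $T_k$ of determinant one, and
$$\|T_k(z)-1\|\le e^{|z-x_0|E_k}-1. \tag{8}$$
This gives compactness of $K_{n'}$. The Fredholm series converge by Hadamard's inequality, with (4) controlling the tails at $+\infty$. The remaining relations pass to the limit with them. ∎

**Lemma 2.** *In the situation of Lemma 1:*

1. *$h(x)\ge x$ on the support of $dF$.*
2. *On $(l,\infty)$ we have $dF\sim\rho$ and $h_*dF\ll\rho$. On $(h(l),\infty)$ we have $h_*dF\sim\rho$. In particular $h(r)=r$.*
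3. *If $h(l)>l$, then $\rho$ is purely atomic on $(l,h(l))$.*

*Proof.* The first statement follows from $F\circ h^{-1}\le F$ by taking quantiles.

For the second, the probability that the largest point lies in a set is at most the expected number of points there. Conversely, (3) gives $F(u)-F(s)\ge F(s)\rho(s,u]$, and similarly for $F\circ h^{-1}$.

For the third, let $l<u<h(l)$. The determinant of $1-\tilde K$ on $(u,\infty)$ vanishes. Since $\tilde K\le1$, some $f\ne0$ supported in $(u,\infty)$ satisfies $\tilde Kf=f$ in $L^2(\rho)$. The function $\tilde Kf$ is analytic, because $|\tilde K(z,y)|\le C\tilde K(y,y)^{1/2}$ for $z$ near any point of $(l,\infty)$. It vanishes $\rho$-almost everywhere on $(l,u]$, so $\rho$ is discrete there. ∎

The next lemma will rule out constant multiples of the Airy and Bessel kernels.

**Lemma 3.** *Suppose that $\rho_n$, the normalized $K_n$ and their frames converge locally on the whole line. If the limit is $K=\eta\Pi$, where $\eta>0$ and $\Pi$ is a projection of rank at least three, then $\eta=1$.*

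*Proof.* Choose $y_1,y_2,y_3$ in the support of $\rho$ at which $K^2=\eta K$ holds and the matrix $K(y_i,y_j)$ is nonsingular. Choose unit vectors $(c_i)$, depending on $n$ and converging along a subsequence, with $\sum c_i\Phi_n(y_i)=0$. Then
$$f_n(x)=\sum_ic_iK_n(x,y_i)\quad\text{satisfies}\quad xf_n(x)=\sum_ic_iy_iK_n(x,y_i).$$
Since $K_n$ is a projection, $\|xf_n\|$ is bounded. So no mass of $f_n^2\rho_n$ escapes to infinity, and the limit $f$ has $\|f\|^2=\sum c_ic_jK(y_i,y_j)>0$. But $K^2=\eta K$ gives $\eta$ times this value. ∎

## III. THE FLOW AND THE INVERSE PROBLEM

Choose two continuity points of the quantile function of $F$ with distinct values, which we may take to be $0$ and $1$. Redefine $g_n(0)$ and $g_n(1)$ to be the corresponding quantiles of $\lambda_1$. This changes $g_n$ by affine maps tending to the identity, and makes both $g_n(0)$ and $g_n(1)$ nondecreasing. Thus
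$$g_k^{-1}g_{k+1}(x)=x+\varepsilon_kv_k(x),$$
where $\varepsilon_k\ge0$ and $v_k$ is affine with $v_k(0),v_k(1)\ge0$ and $v_k(0)+v_k(1)=1$. For a slow scaling $\varepsilon_k\to0$, and for a proper one $\sum\varepsilon_k=\infty$.

**Proposition.** *Suppose that, along a sequence of $n$, there are $n''>n$ with $\max_{n\le k<n''}\varepsilon_k\to0$ and $\sum_{n\le k<n''}\varepsilon_k\ge t_0>0$. Then every limit $K$ along this sequence is, up to an affine change of variable and a change of reference measure, of type I, II or III. It is determined by $F$.*

Under the hypotheses of Theorem 1 this applies to every subsequence, so the point process on $(l,\infty)$ converges. The three kernels have infinite trace on $J$, so the limit has infinitely many points. Theorem 1 follows. We prove the Proposition in this section and the next.

**The flow.** Let $n(t)$ be the first index with $\sum_{n\le k<n(t)}\varepsilon_k\ge t$. Along a subsequence, $g_n^{-1}g_{n(t)}$ converges uniformly to a Lipschitz curve $h_t$, and
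$$h_t^{-1}h_{t+\tau}={\rm id}+\tau v+O(\tau^2),$$
where $v=v_{t,\tau}$ is normalized like the $v_k$. Decrease $t_0$ so that $h_t\ne{\rm id}$ and $h_t(l)<r$ for $0<t\le t_0$.

If $x$ is an atom of $F$, then by Lemma 2 the point $h_t(x)$ is either $l$ or an atom. There are countably many atoms, so by continuity $h_t(x)=x$. Thus $F$ has at most one atom, and it is a fixed point. Lemma 2(3) now shows that $h_t(l)=l$. Also $h_t(r)=r$. If both endpoints are infinite, Lemma 2(1) shows that $h_t$ is a translation.

Hence $h_t$ is a one-parameter group. After affine changes of $x$ and $t$, its generator $v$ and the interval $J=(l,r)$ are
$$v=1,\ J=\mathbb R;\qquad v=-x,\ J=(-\infty,0);\qquad\text{or}\qquad v=x,\ J=(0,\infty).$$
By Lemma 2(2) the support of $\rho$ is invariant, so it contains $J$. There are no atoms in $J$. Write $F_t=F\circ h_t^{-1}$.

**The derivative along the flow.** Fix $s<u_0$ in $J$. Every limit of the frames of $K_k^s$, $n\le k\le n(t_0)$, has linearly independent analytic components. So the Gram matrices of these frames on $(s,u_0]$ are uniformly positive definite for large $n$. It follows that $\sum|e_k|^2$ over a range of indices is at most a constant times the increase of the trace of $K_k^s$ on $(s,u_0]$. By (3) and (4),
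$$\limsup\sum_{n(t)\le k<n(t+\tau)}|e_k|^2\le C\Bigl(\log\frac{F_{t+\tau}(u_0)}{F_{t+\tau}(s)}-\log\frac{F_t(u_0)}{F_t(s)}\Bigr). \tag{9}$$
By (8) and (9), along a subsequence $K_{n(t)}^s$ converges for all $t$ to a kernel $K_t^s$ that is continuous in $t$. We arrange this for a countable set of $s$ accumulating at both ends of $J$. The other truncations follow from (3).

Since $[\Phi_n(x_0),e_k]=\varphi_k(x_0)>0$, the vectors $e_k$ lie in a half-plane. The Christoffel–Darboux formula gives $[e_{k+1},e_k]>0$. So their arguments are monotone and bounded, and we may assume that $\arg e_{n(t)}$ converges to a monotone function of $t$.

For almost every $t$ this function is continuous and the right side of (9) is $O(\tau)$, both $F_t(s)$ and $F_t(u_0)$ being differentiable. Call $t$ *good* if this holds for all our $s$. At a good $t$, (8) shows that along a sequence $\tau\downarrow0$,
$$\tau^{-1}(K^s_{t+\tau}-K_t^s)\to A\otimes A \tag{10}$$
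locally uniformly, where $A$ is a linear combination of the components of a frame of $K_t^s$.

Put $q(u)=\bigl((1+K_t^s\chi_{(s,u]})^{-1}A\bigr)(u)$. By (3) and (10), the difference quotients of $\log F_t$ along the flow converge locally uniformly on $(s,r)$. Thus $R_t=F_t'/F_t$ exists and is continuous there, and
$$v(u)R_t(u)={\rm const}-\int_s^uq^2\,d\rho,\qquad R_t(u)\,du=K_t^u(u,u)\,d\rho(u). \tag{11}$$
So $\rho$ has a continuous density. If the density is $C^m$, then (11) shows that it is $C^{m+1}$. Hence it is smooth.

The function $vR_t$ is nonincreasing and the support is full, so $R_t>0$. Also $A\ne0$, since $\int^rR_t<\infty$ while $\int^rdu/v=\infty$.

From now on we absorb the density into the kernels and use Lebesgue measure on $J$.

**Recovering the kernel.** Complete $A$ to a frame $\Phi=(A,B)$. By the standard resolvent identity for such kernels [1,11],
$$\Phi^u=(1+K_t^s\chi_{(s,u]})^{-1}\Phi$$
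is a frame for $K_t^u$. With $\phi(u)=\Phi^u(u)=(q(u),p(u))$ we have
$$\partial_u\Phi^u(x)=-\frac{[\Phi^u(x),\phi(u)]}{x-u}\,\phi(u),$$
and (11) becomes
$$q^2=-(vR_t)',\qquad q'p-p'q=R_t. \tag{12}$$
The zeros of $q$ are simple because $R_t>0$. So (12) determines $q$ up to sign, and then $p$ up to a constant multiple of $q$. Thus $F_t$ determines $\phi$ up to a change of frame.

In turn, $\phi$ determines $\Phi^u(x)$ for $u\le x$. Indeed, let $D(u)$ be the difference of two solutions for a fixed $x$. Then $D(x)=0$ and $[D,\phi]'=[D,\phi']$. This gives $|D'(u)|\le C\sup_{[u,x]}|D|$, so $D=0$ by Gronwall's inequality.

Letting $s\downarrow l$ and using (3), we conclude that $F_t$ determines every $K_t^u$ on $J^2$. Equations (12) are covariant under the flow. Hence the pullback of $K_t^{h_tu}$ by $h_t$ depends only on $F$ and $u$. This holds for good $t$, and by continuity for all $t$. Therefore $K^u$ is determined by $F$, and
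$$h_t'\,K_t^{h_tu}(h_tx,h_ty)=K^u(x,y). \tag{13}$$

It remains to exclude an atom of $\rho$ at $r=0$ when $v=-x$. Suppose there is one, and let $K_t^{0-}=\lim_{u\uparrow0}K_t^u$. In the original normalization, (3) gives
$$1/F(0-)=1+\rho\{0\}K_t^{0-}(0,0).$$
The positive semidefinite kernel $K_t^{0-}-K_0^{0-}$ thus vanishes at $(0,0)$, and hence at every $(x,0)$. So
$$f(x)=\lim_{y\uparrow0}K_t^{0-}(x,y)\big/K_t^{0-}(y,y)^{1/2}$$
does not depend on $t$. By (13), $f(x)^2={\rm const}/|x|$ with respect to Lebesgue measure. But $f(x)^2/K_0^{0-}(x,x)\to1$ as $x\uparrow0$, which contradicts the finiteness of the trace.

Consequently $K^u\to K$ as $u\uparrow r$, and $K$ is determined by $F$.

## IV. THE DIFFERENTIAL EQUATIONS

Put $\mathcal D=v(x)\partial_x+v(y)\partial_y+v'$. Combining (10) and (13), we find for a sequence $u\uparrow r$ that
$$-\mathcal DK^u(x,y)+v(u)K^u(x,u)K^u(u,y)=A_u(x)A_u(y),$$
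where $A_u$ is a component of a frame of $K^u$. The second term is at most $v(u)R_0(u)\bigl(K^u(x,x)K^u(y,y)\bigr)^{1/2}$ in absolute value. This tends to zero, because $vR_0$ is monotone and $R_0$ is integrable at $r$. Hence
$$-\mathcal DK=A\otimes A, \tag{14}$$
with $A$ in the span of a frame of $K$.

By (14), $v(x)K(x,x)$ is monotone, so it too tends to zero at $r$. Integrating along the flow gives
$$K(x,y)=\int_0^\infty h_t'\,A(h_tx)A(h_ty)\,dt,\qquad v(x)K(x,x)=\int_x^rA^2. \tag{15}$$
In particular $A\ne0$. Complete it to a frame $(A,B)$. With $f\wedge g=f(x)g(y)-g(x)f(y)$, equation (14) reads
$$(vA')\wedge B+A\wedge(vB'-xA)=0.$$
Since $A$ and $B$ are independent, there are real constants $\beta,\gamma,\delta$ with
$$vA'=\gamma A+\beta B,\qquad vB'=(x+\delta)A-\gamma B. \tag{16}$$

If $\beta=0$, then $A(h_tx)=e^{\gamma t}A(x)$. In that case $K$ is a multiple of $A\otimes A$ with $A\notin L^2(J)$, contradicting $K\le1$. So $\beta\neq0$. Adding a multiple of $A$ to $B$, we may assume $\gamma=0$. Then
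$$v(vA')'=\beta(x+\delta)A.$$

**The case $v=1$.** Since $A$ is square integrable at $+\infty$, we have $\beta>0$ and, after an affine change, $A$ is a multiple of ${\rm Ai}$. The Airy kernel is a projection, so Lemma 3 fixes the constant. This is type I.

**The case $v=-x$.** By Lemma 1, $m=B/A$ is meromorphic on the whole line. It satisfies $-xm'=x+\delta-\beta m^2$, which excludes a pole at $0$. Therefore
$$A=C|x|^{\alpha/2}(1+c_1x+\cdots),\qquad(\alpha+1)c_1=\beta,$$
with $\alpha$ real, and $m'(0)=-1/(\alpha+1)$. Since $m'=-K(x,x)/A^2$ in any normalization, we get $\alpha>-1$.

If $\beta<0$, then $A$ has constant sign and grows faster than any power at $-\infty$, contradicting $K\le1$. So after a dilation $A$ is a multiple of $J_\alpha(\sqrt{-x})$. The Bessel kernel is a projection, and Lemma 3 again fixes the constant. This is type II.

**The case $v=x$.** Square integrability at $+\infty$ gives $\beta>0$. After a dilation, $A$ is a multiple of $\mathsf K_\nu(2\sqrt x)$ with $\nu^2$ real.

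Let $T$ be the operator on $L^2(0,\infty)$ with kernel $A(xy)$, and let $\chi_s=\chi_{(s,\infty)}$. By (15), $K=T\chi_1T$. Conjugating by dilations gives $T\chi_sT\le1$ for all $s>0$, so $\|T\|\le1$. The behavior of $A$ at $0$ then forces $\nu^2<1$.

Define $c$ by writing the constant in $A$ as in type III. We have
$$\int_0^\infty x^{z-1}\mathsf K_\nu(2\sqrt x)\,dx=\tfrac12\Gamma(z+\tfrac\nu2)\Gamma(z-\tfrac\nu2).$$
So, on the line $z=\frac12+iy$, the operator $T^2$ has Mellin multiplier
$$\frac{c+\cos\pi\nu}{\cosh2\pi y+\cos\pi\nu}.$$
Hence $c\le1$.

Suppose $c=-\cosh b<-1$, so that $\|T\|<1$. On $(s,\infty)$ we have $K^s=X(1-X)^{-1}$ with $X=\chi_sT\chi_1T\chi_s$, and $K^s$ has a positive kernel. A dilation carries $X$ to $\chi_{\sqrt s}T\chi_{\sqrt s}T\chi_{\sqrt s}$, which tends strongly to $T^2$ as $s\to0$. So $T^2(1-T^2)^{-1}$ preserves positivity.

Its multiplier is $(c+\cos\pi\nu)/(\cosh2\pi y+\cosh b)$. In the variable $\xi=\log x$ it is therefore convolution with a multiple of $\sin(b\xi/2\pi)/\sinh(\xi/2)$, which changes sign. This contradiction shows that $c\ge-1$. We have type III, and the Proposition is proved. ∎

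The properties found in [1] are consequences of (16). That system places $K$ in the class for which the P.D.E.'s are derived in [12]. (For the Painlevé representations see [1,3,13].) On $(s,r)$, the operator $K$ is a multiple of the square of the operator with kernel $\Gamma=A(x+y-s)$ in type I, or $\Gamma=A(xy/s)$ in types II and III. In each case substitution gives $L_x\Gamma=L_y\Gamma$ for
$$Lf=\bigl(v(x)(x-s)f'\bigr)'-\beta\,\frac{(x-s)(x+\delta)}{v(x)}\,f .$$

## V. ENSEMBLES OF THE THIRD TYPE

In this section we prove Theorem 2.

**The polynomials.** Fix admissible $\nu$ and $c$, and put $N=1+|\nu|^2/4$. Choose $0=\tau_{-1}<\tau_0<\cdots$ tending to infinity, with gaps $\Delta_k=\tau_k-\tau_{k-1}\le1/(2N)$ tending to zero. Let the measure $m$ have mass $m_k=e^{-\tau_{k-1}}-e^{-\tau_k}$ at $\tau_k$, for $k\ge0$. Consider
$$y''=\tfrac14\nu^2y+z\,y\,m\qquad(\tau\ge0), \tag{17}$$
with derivatives taken from the right. Let $\psi(\tau,z)$ be the solution with $\psi(0)=0$ and $\psi'(0)=1$.

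Put $S(t)=(2/\nu)\sinh(\nu t/2)$, read as $t$ if $\nu=0$. The functions $\varphi_k(z)=m_k^{1/2}\psi(\tau_k,z)$ are polynomials of degree $k$. They satisfy a symmetric three-term recurrence whose off-diagonal entries $\bigl(S(\Delta_k)\sqrt{m_{k-1}m_k}\bigr)^{-1}$ are positive.

**The measure.** Put $a(w)=\mathsf K_\nu(2\sqrt w)$ and, for $0\le\arg w\le\pi$,
$$X(w)=a(e^{-2\pi i}w)+c\,a(w)=(c+\cos\pi\nu)\,a(w)+\tfrac{\pi i}2(I_\nu+I_{-\nu})(2\sqrt w).$$
The Wronskian of $a$ and $X$ with respect to $\log w$ is $\pi i/2$. Let $X_0$ be the leading part of $X$ at $0$. It is a combination of $w^{\pm\nu/2}$, or of $1$ and $\log w$.

The quantity $j=\operatorname{Im}(wX_0'\overline{X_0})$ depends only on $\vartheta=\arg w$ and satisfies $j''=-\nu^2j$. At $\vartheta=0$ and $\vartheta=\pi$ it equals the same expression for $X$, so
$$j(0)=\tfrac\pi2(c+\cos\pi\nu)>0,\qquad j(\pi)=\tfrac\pi4(1-c^2)\ge0.$$
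As $\nu^2<1$, it follows that $j\ge0$ on $[0,\pi]$.

Define a second solution of (17) by
$$\chi(\tau,z)=X_0(ze^{-\tau})+z\int_{(\tau,\infty)}S(\tau'-\tau)\chi(\tau',z)\,dm(\tau').$$
The Volterra iteration converges because $|\operatorname{Re}\nu|<1$. The solution is analytic for $\operatorname{Im}z>0$ and continuous up to the real axis away from $0$. For $M(z)=-\chi'(0,z)/\chi(0,z)$, Green's identity gives
$$|\chi(0,z)|^2\operatorname{Im}M(z)=j(\arg z)+\operatorname{Im}z\int|\chi|^2\,dm .$$
Thus $M$, less a real constant, takes its values in the Weyl discs of the recurrence. These are the discs $\sum|Q_k(z)+w\varphi_k(z)|^2\le\operatorname{Im}w/\operatorname{Im}z$, where the $Q_k$ are the polynomials of the second kind.

By Nevanlinna's theorem [14, §3.2], an analytic function on the upper half-plane with values in these discs is the Stieltjes transform of a measure $\mu$ for which the $\varphi_k$ are orthonormal. On $x>0$ this measure has density
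$$\mu'(x)=\frac{j(0)}{\pi|\chi(0,x)|^2},\qquad\text{where }\ \chi(0,x)=\chi\psi'-\chi'\psi\ \text{ at every }\tau.$$

**The limit.** Let $x\to+\infty$, and put $\tau_*=\log(x/N)$. The ratio $u=\psi'/\psi$ satisfies $u'\ge-N$ between the nodes while $0\le u\le1$. At a node $\tau_k\le\tau_*$ it jumps by $xm_k\ge N\Delta_k$. By induction, $u\ge1$ just after each such node and $u\ge\frac12$ on $(0,\tau_*]$.

In the variable $\tau-\log x$, the measure $x\,m$ is a Riemann sum for $xe^{-\tau}d\tau$. So $\chi(\tau,x)-X(xe^{-\tau})\to0$, with its derivative, locally uniformly in this variable. Likewise every normalized limit of $\psi$ solves the limiting differential equation. Such a limit is nonnegative and increasing near $-\infty$, so it is a positive multiple of $a(xe^{-\tau})$. The formula for $\mu'$ fixes the multiple:
$$\psi(\tau,x)\,\mu'(x)^{1/2}-A(xe^{-\tau})\to0,$$
with $A$ exactly as in type III.

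For a tail bound, suppose $\tau+1\le\tau_*$. Since $\psi$ increases and $\psi''\ge-N\psi$, we have $\psi'(\tau)\le C\psi(\tau+1)$. Integrating (17) then gives $x\int_{[0,\tau]}\psi\,dm\le C\psi(\tau+1)$. Since $u\ge\frac12$,
$$\mu'(x)\int_{[0,\tau]}\psi^2\,dm\le\frac Cx\,\mu'(x)\,\psi(\tau_*)^2e^{\tau-\tau_*}\le\frac{Ce^\tau}{x^2}. \tag{18}$$

Now $K_n(x,y)=\int_{[0,\tau_{n-1}]}\psi(\tau,x)\psi(\tau,y)\,dm$. Take $a_n=e^{\tau_{n-1}}$ and $b_n=0$, which is a proper slow scaling. The last two displays give
$$a_nK_n(a_nx,a_ny)\sqrt{\mu'(a_nx)\mu'(a_ny)}\to\int_1^\infty A(tx)A(ty)\,dt$$
locally uniformly on $(0,\infty)$. By (18) the diagonal is $O(x^{-2})$ at infinity, uniformly in $n$. So the Fredholm determinants converge, and every kernel of type III occurs.

**Which weights give which type.** In the setting of Theorem 1, fix a small $t>0$ and define $n_{j+1}=n_j(t)$. Then $g_{n_j}^{-1}g_{n_{j+1}}\to h_t$.

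In type II, $a_{n_j}$ decreases geometrically and $b_{n_j}$ converges. So along this sequence $\lambda_1$ tends in probability to a finite constant. Since $\lambda_1$ increases stochastically with $n$, the support of $\mu$ is bounded above.

In type III, choose polynomial frames $\Phi_n$, each in its own variable $g_n^{-1}(\lambda)$, whose limit is the frame $\Phi=(A,xA')$. Write $H_j=g_{n_j}^{-1}g_{n_{j+1}}$. By Lemma 1 and (8),
$$\Phi_{n_{j+1}}(H_j^{-1}x)=(H_j')^{-1/2}\,W_j(x)\,\Phi_{n_j}(x),$$
where the polynomial matrices $W_j$ are locally bounded on $\mathbb C$. Any limit $W$ is entire and satisfies $W(x)\Phi(x)=\Phi(e^{-t}x)$.

Continuing this identity once around $0$ gives the same identity for a second, independent solution of (16). Hence $W(x)$ is the propagator of (16) from $x$ to $e^{-t}x$, and
$$W(0)=\exp\Bigl(-t\begin{pmatrix}0&1\\ \nu^2/4&0\end{pmatrix}\Bigr).$$
Its spectral radius is $e^{t|\operatorname{Re}\nu|/2}<e^{t/2}$. The points $z_j=g_{n_j}^{-1}(i)$ tend to $0$, so $|\Phi_{n_j}(z_j)|$ decreases geometrically. By Lemma 1, with $\varphi_k$ written in the original variable,
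$$\sum_{n_j\le k<n_{j+1}}|\varphi_k(i)|^2\le C|\Phi_{n_j}(z_j)|^2 .$$
Thus $\sum|\varphi_k(i)|^2<\infty$, which is the criterion for indeterminacy [14].

Finally, if $\mu$ is determinate then the polynomials are dense in $L^2(\mu)$ [14]. So $K_n\uparrow1$, and $\lambda_1$ tends in probability to the supremum of the support. Any scaling with a nondegenerate limit is therefore proper. This gives the last statement of Theorem 2. ∎

## VI. THE DIFFERENCE EQUATIONS

We now assume the hypotheses of Theorem 3. They imply that $\xi_1$ and $\xi_2$ are nondegenerate. In this section $q$ denotes a constant in $(0,1)$.

**The steps of the scaling.** The number of eigenvalues above a point is a sum of independent Bernoulli variables, whose means are the eigenvalues of the restricted kernel. Since $K_{n+1}-K_n$ is positive of rank one, these means interlace. So, in the stochastic order,
$$\lambda_2^{(n)}\le\lambda_2^{(n+1)}\le\lambda_1^{(n)}\le\lambda_1^{(n+1)}.$$
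It follows that the steps $g_n^{-1}g_{n+1}$ and their inverses are bounded. Every limit $h$ of the steps has $h(\xi_2)\le\xi_1$ stochastically, so $h(l)<r$ and Lemma 1 applies.

By (3), the probability densities for exactly one or two points above $s$ are $F(s)$ times the principal minors of $K^s$ of orders one and two. They are determined by the law of $(\xi_1,\xi_2,\xi_3)$. Since $K^s(x,y)>0$, they determine $K^s$, and hence $K$. So $\rho$, and $K$ on the support of $\rho$, do not depend on the subsequence. In Lemma 1, the restriction of $\tilde K$ to $(h(l),\infty)$ is therefore the image of $K$ under $h$. Also $K$ has rank at least two, because $P(\xi_2>l)>0$.

If the scaling is not slow, the steps have a limit $h\neq{\rm id}$. By Lemma 2, after an affine change one of the following holds:

- $h(x)=x+1$ and $r=\infty$;
- $h(x)=qx$ and $r=0$;
- $h(x)=x/q$, $l\ge0$ and $r=\infty$.

**The recurrence.** By Lemma 2(2) we may replace $\rho$ by an equivalent $h$-invariant measure. The kernel $\tilde K-K$ has rank at most one, so
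$$K(x,y)=K(hx,hy)+\psi(x)\psi(y), \tag{19}$$
with $\psi$ in the span of a frame of $K$. Finiteness of the trace gives $K(h^kx,h^kx)\to0$ for almost every $x<r$.

An atom at $r$ would give $\psi(r)=0$, and then $K(x,r)=0$ for $x<r$. This contradicts $K^s(x,r)>0$. So there is no such atom, and iterating (19) gives (2).

Complete $\psi$ to a frame $(\psi,B)$ and put $\kappa=\sqrt{h'}$. The kernel $K(hx,hy)$ has the two frames $(\psi,B+x\psi)$ and $\kappa^{-1}(\psi\circ h,B\circ h)$. It is not diagonal, since $K^s>0$. Hence, for some $U\in SL_2(\mathbb R)$,
$$\begin{pmatrix}\psi(hx)\\ B(hx)\end{pmatrix}=\kappa\,U\begin{pmatrix}\psi(x)\\ B(x)+x\psi(x)\end{pmatrix}. \tag{20}$$
The entry $\beta=U_{12}$ is nonzero, since otherwise (2) would have rank one. Eliminating $B$ gives
$$\kappa^{-1}\psi(hx)+\kappa\,\psi(h^{-1}x)=(\beta x+\operatorname{tr}U)\,\psi(x). \tag{21}$$
We extend the measure by invariance, and $\psi$ and $B$ by (20), to the union of the intervals $(h^{-j}(l),r)$. Multiplying $\psi$ by alternating signs along orbits does not change the point process, and we do so freely.

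If $r=\infty$, square summability makes $\psi$ a minimal solution of (21) on each forward orbit. Then $\psi(hx)/\psi(x)\to0$ as $x\to\infty$. For $h(x)=x+1$ this means that, after a translation, $\psi$ is a multiple of $J_x(2\theta)$ on each orbit. For $h(x)=x/q$ a dilation gives the form in VI.

If $r=0$, then $B/\psi$ is meromorphic near $0$ and the support accumulates there. So the direction of $(\psi,B)$ at $0$ is an eigenvector of $U$. Write its eigenvalue as $\pm q^{\alpha/2}$. Square summability gives $\alpha>-1$, and (21) then determines the Taylor series of $\psi(qx)/\psi(x)$. After a dilation, $\psi$ is on each orbit a multiple of
$$|x|^{(\alpha+1)/2}\,G(\pm x),\qquad G(x)=\sum_{k\ge0}\frac{q^{k(k+1)/2}x^k}{(q;q)_k(q^{\alpha+1};q)_k}={}_1\phi_1(0;q^{\alpha+1};q,-qx).$$

The function $(b;q)_\infty\,{}_1\phi_1(0;b;q,y)$ is symmetric in $b$ and $y$ [6]. Hence, along any negative orbit other than $-q^{\mathbb Z}$,
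$$G(x)\sim\frac{(-qx;q)_\infty}{(q^{\alpha+1};q)_\infty}\qquad(x\to-\infty). \tag{22}$$
By the identity theorem, (2) gives the normalized $K(x,y)^2$ for positive $x$ and $y$ as well. If the sign in $G(\pm x)$ were negative, (22) would give two positive zeros of $\psi$, and $K$ would vanish at that pair. But $K=K^s>0$ on $(s,\infty)^2$ for $s>0$. So the sign is positive.

**Uniqueness of the step.** Return for a moment to the normalization $K(x,x)=1$. In all three cases, (2) gives
$$K(x,y)^2\to\psi(x)^2\qquad(y\to+\infty).$$
When $r=\infty$ the limit is taken along the support. When $r=0$ it follows from $G(qy)/G(y)\to0$. So $K$ determines $(1-\psi^2)\rho$, which by (19) is the image of $\rho$ under $h^{-1}$ on $(l,\infty)$. This determines $h$. Thus $h$ is the only limit of the steps other than the identity.

Call a step *active* if it is close to $h$. The sum of the $\varepsilon_k$ between consecutive active steps tends to zero. Otherwise the Proposition would make $K$ of type I, II or III. Then $h$ would belong to the flow by Lemma 2, and (15) would contradict the rank-one relation (19).

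So a run of inactive steps leaves $F$, and hence $K$, unchanged in the limit. The Gram matrix argument used for (9) shows that $\sum|e_k|^2\to0$ over such a run.

**Identification of the limit.** Start from an index $n$ and pass through $j$ active steps. By (8) the kernels remain compact on $(l,\infty)$, and the inactive runs do not affect their limits. The $i$th active step adds $\varphi\otimes\varphi$, where $\varphi$ is a combination of the components of the current frame. This combination is fixed by its values on $(h^i(l),\infty)$, where it is $\pm\psi\circ h^{-i}$. By (20) and induction, it equals $\pm\psi\circ h^{-i}$ on all of $(l,\infty)$.

Viewed from the final index, the ensemble therefore converges on $(h^{-j}(l),\infty)$ to the process with kernel (2). Every large index is preceded by $j$ active steps, and $j$ is arbitrary. This proves convergence on the extended domain, where the trace is infinite. It completes the case of type VI.

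On the extended domain $\psi\otimes\psi\le K\le1$. So $\psi$ is square summable along almost every complete orbit. For $J_x(2\theta)$ this leaves only the orbit $\mathbb Z$. In the contracting case, (22) leaves only $-q^{\mathbb Z}$.

Thus $K$ is a multiple of the kernel in IV or V. These kernels are projections, by the orthogonality relations for the Bessel and $q$-Bessel functions [5,6]. The convergence now holds on the whole line, so Lemma 3 shows that the multiple is one. This proves Theorem 3. ∎
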